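# The Optimal Order of the Oracle Remainder for Kernel Change-Point Detection under $m$-Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Diaz-Rodriguez (2026) show that, on $m$-dependent data with a bounded kernel, kernel change-point detection (KCPD) minimizes the population penalized risk up to a remainder of order $T\sqrt{\log T}$. We determine how small this remainder can be. For fixed $m$, a fixed non-constant kernel and their penalty $\beta\asymp\sqrt{T\log T}$, the answer is $T^{3/4}(\log T)^{-1/4}$. KCPD attains this order and no estimator improves on it. Spacing assumptions reveal a phase transition. Suppose there are at most $K$ changes, of size at least $\Delta$ and at least $\ell$ apart, and that $\beta$ exceeds a constant multiple of $\sigma^2\log T$, where $\sigma^2$ is $m+1$ times the kernel bound. Then the expected remainder of KCPD is at most a constant times
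$$K\sigma\big(\sigma+\sqrt g\big),\qquad g=(\beta-\ell\Delta^2/4)_+,$$
with no logarithmic factor. For a fixed kernel we prove a matching lower bound for every estimator, provided $\Delta$ is below a kernel-dependent constant, the sequence has room for $K$ changes, and $Kg/\beta$ lies outside a fixed bounded interval.

## 1 Introduction

A document can be segmented at several levels of detail, and the penalty of a segmentation method selects one of them. A natural target is therefore the segmentation that would minimize the penalized criterion if the distribution of the text were known. This target makes sense even when some topic changes are too short or too weak to be worth reporting.

Jia and Diaz-Rodriguez (2026) study this target for KCPD applied to sentence embeddings. Their Theorem 4.11 bounds the excess population penalized risk of KCPD by $8\sqrt2\,MT\sqrt{(8m+5)\log T}$ with probability at least $1-1/T$, where $M$ bounds the kernel. The excess never exceeds $2MT$, so its true size was left open. It was also unclear whether another estimator could do better, and what spacing assumptions would gain.

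The answers depend on near-ties in the population criterion. Consider $j$ blocks of length $\ell$ that alternate between two topics at distance $\Delta$. Merging them saves $(j-1)\beta$ in penalty and costs about $j\ell\Delta^2/4$ in fit. The two options tie when $j\approx\beta/g$, where $g=\beta-\ell\Delta^2/4>0$. The data determine the cost of merging only to within $\sigma\sqrt{j\beta}$, and $K$ changes allow $K/j$ such ties. This suggests a total loss of $K\sigma\sqrt g$. We prove that every estimator incurs this loss. We also prove that KCPD loses no more, apart from order $\sigma^2$ per change.

**Contributions.** Under the assumptions of Section 4 we give: (i) an oracle inequality of optimal order without spacing conditions; (ii) an oracle inequality with spacing conditions that holds uniformly across the transition at $\ell\Delta^2=4\beta$; and (iii) lower bounds for all estimators, with the correct dependence on $m$, from sequences that are strictly stationary within blocks.

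## 2 Related Work

**Oracle inequalities for segmentation.** Lebarbier (2005) and, for kernels, Arlot et al. (2019) bound the quadratic risk of the fitted mean for independent data. Their bounds have a leading constant above one and a logarithmic price per segment. Boysen et al. (2009) prove convergence of penalized least-squares fits to their population counterparts. The inequality studied here is that of Jia and Diaz-Rodriguez (2026), which follows their consistency analysis (Diaz-Rodriguez and Jia, 2025). Inserting the bound $\widehat K\le MT/\beta$ into their proof gives order $T\sqrt{\log T/\beta}$ for fixed $m$ and $M$. That argument loses a logarithmic factor and does not detect the transition.

**Recovery of change points.** For independent data, Garreau and Arlot (2018) recover the number of changes with penalties below $\ell\Delta^2/(6(K+1))$. Verzelen et al. (2023) obtain optimal detection and localization rates for a univariate mean. Our term $K\sigma^2$ is the analogue of their bound on the total localization error. We know of no earlier counterpart of the term $K\sigma\sqrt g$.

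**Techniques.** Splitting an $m$-dependent sum into residue classes goes back to Hoeffding (1963). Near-ties are known to force square-root losses in oracle inequalities with leading constant one (Lee et al., 1998; Juditsky et al., 2008). Our stationary examples use the sliding-window minimum of Schleimer et al. (2003).

## 3 Preliminaries and Problem

We observe $Y_1,\dots,Y_T$, with $T\ge3$. Let $k$ be a positive definite kernel with feature map $\phi$ and reproducing kernel Hilbert space $\mathcal H$. Put $\phi_t=\phi(Y_t)$, $\mu_t=\mathbb E\phi_t$ and $\xi_t=\phi_t-\mu_t$. Intervals are subsets of $\{1,\dots,T\}$, and a bar denotes an average over an interval. The empirical and population costs are
$$\widehat C(I)=\sum_{t\in I}\|\phi_t-\bar\phi_I\|^2,\qquad C(I)=\mathbb E\,\widehat C(I).$$

**Penalized criterion and remainder.** We identify a segmentation $\tau$ with its set of segments. For $\beta>0$, let
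$$L(\tau)=\sum_{I\in\tau}\widehat C(I)+\beta(|\tau|-1),\qquad L^\star(\tau)=\sum_{I\in\tau}C(I)+\beta(|\tau|-1).$$
The KCPD estimator $\widehat\tau$ minimizes $L$ over all segmentations. We study the remainder
$$R(\tau)=L^\star(\tau)-\min L^\star .$$

**Signal and noise.** Write $S_I=\sum_{t\in I}\xi_t$ and
$$B(I)=\sum_{t\in I}\|\mu_t-\bar\mu_I\|^2,\qquad X(I)=\sum_{t\in I}\langle\xi_t,\mu_t-\bar\mu_I\rangle,\qquad Q(I)=\frac{\|S_I\|^2}{|I|}.$$
Let $q(I)=\mathbb EQ(I)$ and $F(\tau)=\sum_{I\in\tau}(B(I)+\beta)$. Expanding squares shows that, up to terms independent of $\tau$, the criteria $L$ and $L^\star$ equal
$$F(\tau)+\sum_{I\in\tau}\big(2X(I)-Q(I)\big)\qquad\text{and}\qquad F(\tau)-\sum_{I\in\tau}q(I).\tag{1}$$
The function $B$ is superadditive: $B(I)\ge\sum_hB(I_h)$ for disjoint subintervals $I_h$ of $I$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 4 The Oracle Remainder Under $m$-Dependence

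**Assumption 4.1 (dependence).** For each $t$, the families $(Y_u)_{u\le t}$ and $(Y_u)_{u>t+m}$ are independent. The sequence is strictly stationary within each block of a true segmentation.

**Assumption 4.2 (kernel).** The kernel is measurable, $\mathcal H$ is separable, and $k(y,y)\le M$. We put $\sigma^2=(m+1)M$.

**Assumption 4.3 (spacing and jumps).** There are at most $K$ true changes, where $K\ge1$. Every block has length at least $\ell\in\mathbb N$, and the mean embeddings of adjacent blocks are at least $\Delta>0$ apart. We put $g=(\beta-\ell\Delta^2/4)_+$.

**Assumption 4.4 (penalty).** $\beta\ge c_0\sigma^2\log T$ for a sufficiently large absolute constant $c_0$.

**Assumption 4.5 (room for the examples).** Two points $y_0,y_1$ satisfy $\rho:=\|\phi(y_1)-\phi(y_0)\|>0$. With $\sigma_0^2=(m+1)\rho^2$ and $n_\star=\max\{\ell,\lceil576\beta/\rho^2\rceil\}$,
$$\beta\ge8\sigma_0^2,\qquad\Delta\le\rho/20,\qquad T\ge2(K+1)n_\star .$$

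Assumption 4.1 is the usual definition of $m$-dependence. Jia and Diaz-Rodriguez state it for pairs of observations, but their proofs use independence of separated families. We do not need a characteristic kernel.

Assumption 4.5 is used only for lower bounds. For a fixed kernel, its last condition asks that $K$ be at most a small multiple of $\min\{T/\ell,T/\beta\}$. Larger $K$ adds little, since at most $T/\ell$ blocks fit and the oracle reports at most $MT/\beta$ changes.

### 4.1 Theoretical Results

A union bound over intervals would introduce a logarithm. The first lemma avoids it.

**Lemma 4.6 (uniform deviation).** Under Assumptions 4.1 and 4.2, for every interval $H$, every time $s$ and every $r>0$:

(a) $\big\|\max_{I\subset H}|X(I)|\big\|_{L^4}\lesssim\sigma\sqrt{B(H)}$.

(b) The variable $W(s,r)=\max\{|X(I)|:I\ni s,\ B(I)\le r\}$ satisfies $\|W(s,r)\|_{L^4}\lesssim\sigma\sqrt r$.

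*The noise depends on how much the mean varies, and not on how many intervals there are.*

For true blocks $J_1,\dots,J_N$, let $\nu(I)=\sum_h|I\cap J_h|/|J_h|$ be the fractional number of blocks in $I$.

**Proposition 4.7 (cost of merging).** Under Assumption 4.3, if $0\le b\le\ell\Delta^2/4$, then
$$B(I)\ge2b(\nu(I)-1)\ \text{ when }\nu(I)\le2,\qquad B(I)\ge b\big(\nu(I)-\tfrac13\big)\ \text{ when }\nu(I)\ge2 .$$

*When $g$ is small, merging can lower $F$ only if it involves at least order $\beta/g$ blocks.*

**Theorem 4.8 (oracle inequality without spacing).** Let Assumptions 4.1 and 4.2 hold.

(a) For every $\beta>0$, we have $\mathbb ER(\widehat\tau)\lesssim\sigma MT/\sqrt\beta$. With probability at least $1-1/T$,
$$R(\widehat\tau)\lesssim\frac{\sigma MT}{\sqrt\beta}+\sigma\sqrt{MT\log T}.$$

(b) If Assumption 4.4 also holds, then $\mathbb ER(\widehat\tau)\lesssim(\sigma/\sqrt\beta)\min F$.

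*By (b), KCPD loses a fraction of order at most $\sigma/\sqrt\beta$ of the best sum of approximation error and penalty.*

**Theorem 4.9 (oracle inequality with spacing).** Under Assumptions 4.1–4.4,
$$\mathbb ER(\widehat\tau)\lesssim K\sigma\big(\sigma+\sqrt g\big).$$
If moreover $(K+1)g\le\beta/16$, then $\mathbb ER(\widehat\tau)\lesssim K\sigma^2$.

*The loss per change stays bounded up to and including the point $\beta=\ell\Delta^2/4$.*

Let $\mathcal R(K,\ell,\Delta)=\inf_{\widetilde\tau}\sup\mathbb ER(\widetilde\tau)$. The supremum is over laws satisfying Assumptions 4.1 and 4.3. The infimum is over all estimators, which may be randomized and may depend on $K,\ell,\Delta,m,\beta$.

**Theorem 4.10 (lower bound).** Let Assumptions 4.2 and 4.5 hold.

(a) $\mathcal R(K,\ell,\Delta)\gtrsim K\sigma_0^2$.

(b) If $Kg\ge6\beta$, then $\mathcal R(K,\ell,\Delta)\gtrsim K\sigma_0(\sigma_0+\sqrt g)$.

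Under Assumptions 4.2, 4.4 and 4.5, the last two theorems give
$$\mathcal R(K,\ell,\Delta)\asymp\begin{cases}K\sigma^2&\text{if }(K+1)g\le\beta/16,\\ K\sigma(\sigma+\sqrt g)&\text{if }Kg\ge6\beta,\end{cases}\tag{2}$$
with constants depending only on $\rho^2/M$. KCPD attains both rates.

*In particular, neither the constant $4$ in $g$ nor the square root can be improved.*

**Corollary 4.11.** Fix $m$ and a non-constant kernel satisfying Assumption 4.2, and let $\beta\asymp\sqrt{T\log T}$. Let $r_T$ be the infimum of all $r$ such that some estimator has $\Pr(R\le r)\ge1-1/T$ under every law satisfying Assumption 4.1. Then $r_T\asymp T^{3/4}(\log T)^{-1/4}$ as $T\to\infty$, and KCPD attains this order.

**Remark.** The two cases in (2) leave out a range of $Kg/\beta$ contained in $(1/32,6)$. This is where a single tied group of blocks begins to fit. Both bounds remain valid there in their first form, but they need not match.

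## 5 Consequences for Text Segmentation

The results cover the cosine kernel on normalized embeddings and the Gaussian kernel with a fixed bandwidth. They do not cover a bandwidth chosen from the data.

Fix $m$ and the kernel. Take $\beta\asymp\sqrt{T\log T}$, as in Embed-KCPD, and take $\ell\asymp\beta$ and $K\asymp T/\beta$ subject to Assumption 4.5. Then (2) gives the following rates.

| Gap $g$ | Minimax expected remainder |
|---|---|
| $g\asymp\beta$ | $T^{3/4}(\log T)^{-1/4}$ |
| $g\asymp T^\theta$, $0<\theta<1/2$ | $T^{(1+\theta)/2}(\log T)^{-1/2}$ |
| $g=O(1)$ | $T^{1/2}(\log T)^{-1/2}$ |

The numerical conditions in Assumptions 4.6 and 4.7 of Jia and Diaz-Rodriguez imply $\ell\Delta^2>6\beta$. Under them, KCPD without a minimum segment length therefore has expected remainder $O(K(m+1)M)$. The weaker condition $\ell\Delta^2\ge4\beta$ already suffices, and no smaller constant does.

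## 6 Conclusion

KCPD has the minimax order of excess population penalized risk in the regimes of (2) and Corollary 4.11. When there are enough changes, the worst-case loss per change is bounded up to the penalty $\ell\Delta^2/4$, and then grows like the square root of the overshoot. Exact multiplicative constants remain open, as does the rate under spacing assumptions for penalties below $\sigma^2\log T$.

## A Proofs

### A.1 Auxiliary Results

Let $S_J^*=\max_{I\subset J}\|S_I\|$. For $0\le s\le T$, let $Z_s=\max_{n\ge1}(S^*_{(s-n,s+n]})^2/n$. Define the event $\mathcal E=\{\max_IQ(I)\le\beta/100\}$.

**Lemma A.1.** Under Assumptions 4.1 and 4.2:

(a) $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for every $a\in\mathcal H^T$.

(b) $\|S_J^*\|_{L^p}\lesssim\sigma\sqrt{p|J|}$ for $p\ge2$.

(c) $\mathbb EZ_s^2\lesssim\sigma^4\log T$.

(d) Under Assumption 4.4, $\Pr(\mathcal E^c)\le1/T$.

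*Proof.* The variables in one residue class modulo $m+1$ are independent. Also $|\langle a_t,\phi_t\rangle|\le\sqrt M\|a_t\|$. Hölder's inequality across classes and Hoeffding's lemma within classes give (a).

Suppose class $h$ has $n_h$ points in $J$. The norm of its sum has mean at most $\sqrt{Mn_h}$ and bounded differences $2\sqrt M$. By McDiarmid's inequality its $L^p$ norm is $\lesssim\sqrt{pMn_h}$. Doob's inequality extends this bound to the maximum over initial segments, and hence over subintervals. Since $\sum_h\sqrt{n_h}\le\sqrt{(m+1)|J|}$, (b) follows.

For (c), restrict $n$ to powers of two up to $2T$, at the cost of a factor two, and sum the fourth moments from (b). For (d), apply Markov's inequality to (b) with $p=3\log T$, and take a union bound over at most $T^2$ intervals. ∎

We will repeatedly use $(x-\lambda)_+\le\min\{x,\,x^2/\lambda,\,x^4/\lambda^3\}$ for $x\ge0$ and $\lambda>0$.

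**Lemma A.2.** Suppose that for each $i\ge0$ there are at most $N2^{-i}$ nonnegative variables $W_{i,h}$, each with $\|W_{i,h}\|_{L^4}\lesssim a2^{i/2}$. Then, for every $\lambda>0$,
$$\mathbb E\sum_{i,h}(W_{i,h}-\lambda)_+\lesssim Na^2/\lambda .$$

*Proof.* With $w_i=a2^{i/2}$, the left side is $\lesssim Na^2\sum_i\min\{1/w_i,\,w_i^2/\lambda^3\}$. Split the sum at $w_i=\lambda$ into two geometric series. ∎

### A.2 Proof of Lemma 4.6

**Part (a).** Let $f=(\mu-\bar\mu_H)\mathbf 1_H\in\mathcal H^T$, so that $\|f\|^2=B(H)$. Let $P_I$ be the orthogonal projection $P_Ix=(x-\bar x_I)\mathbf 1_I$. For $I\subset H$ we have $X(I)=\langle\xi,P_If\rangle$. By homogeneity we may assume $\|f\|=1$. We bound the covering numbers of $\mathcal V=\{P_If:I\subset H\}$.

Fix $\delta\in(0,1]$ and put $v(t)=\sum_{u\le t}\|f_u\|^2$. Give the interval $I=(a,b]$ the type $(\lfloor v(a)/\delta\rfloor,\lfloor v(b)/\delta\rfloor)$. There are at most $4\delta^{-2}$ types. If the two entries agree, then $\|P_If\|\le\sqrt\delta$, and we treat that type as one class.

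If the entries differ, the intervals of that type have a nonempty intersection $I_0=(a_0,b_0]$. Write $n_0=|I_0|$. Each such $I$ satisfies $\|f\mathbf 1_{I\setminus I_0}\|^2\le2\delta$. Thus $P_If$ is within $\sqrt{2\delta}$ of
$$P_I(f\mathbf 1_{I_0})=f\mathbf 1_{I_0}-z\,\frac{\mathbf 1_I}{|I|},\qquad z=\sum_{t\in I_0}f_t,\qquad\|z\|^2\le n_0 .$$
Put the intervals with $|I|\ge n_0/\delta$ in one class. Classify the others by the integer parts of $(a_0-a)/(\delta n_0)$ and $(b-b_0)/(\delta n_0)$, which gives at most $4\delta^{-4}$ classes. Within any of these classes,
$$\Big\|\frac{\mathbf 1_I}{|I|}-\frac{\mathbf 1_{I'}}{|I'|}\Big\|^2=\frac{|I\triangle I'|}{|I||I'|}\le\frac{2\delta}{n_0}.$$
So $\mathcal V$ is covered by $20\delta^{-6}$ sets of diameter at most $3\sqrt{2\delta}$.

We now use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). If a process on $\mathcal V$ has increments with sub-Gaussian norm $\lesssim\sigma\|x-x'\|$, then with probability at least $1-2e^{-u^2}$ its oscillation is
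$$\lesssim\sigma\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,\epsilon)}\,d\epsilon+u\operatorname{diam}\mathcal V\Big),$$
where $\mathcal N$ denotes the covering number. Lemma A.1(a) supplies the increment condition. The integral and the diameter are bounded by absolute constants, and $0\in\mathcal V$. Integrating the tail proves (a).

**Part (b).** By symmetry, it suffices to treat the family of intervals $I\ni s$ with $B(I)\le r$ and $|I\cap[s,T]|\ge|I|/2$. Let $I_1$ be a member reaching furthest right, and put $z=\bar\mu_{I_1}$. Every member has $|I\cap I_1|\ge|I|/2$, so
$$|I|\,\|\bar\mu_I-z\|^2\le4\sum_{t\in I\cap I_1}\big(\|\mu_t-\bar\mu_I\|^2+\|\mu_t-z\|^2\big)\le8r .$$
Hence $\sum_{t\in I}\|\mu_t-z\|^2\le9r$. The union $H$ of the family is the union of $I_1$ and a member reaching furthest left. Therefore $B(H)\le10r$, and part (a) applies. ∎

### A.3 Proof of Proposition 4.7

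Rescale block $J_h$ linearly onto $(h-1,h]$. Then $I$ becomes a real interval $I'$ of length $\nu=\nu(I)$. Let $r(x)$ be the distance from $\bar\mu_I$ to the mean embedding of the block containing $x$. We have
$$B(I)\ge\ell\int_{I'}r(x)^2dx,\qquad r(x)+r(x+1)\ge\Delta\quad\text{for }x,x+1\in I' .$$
Two consecutive points of a progression $x+\mathbb Z$ therefore contribute at least $\ell\Delta^2/2\ge2b$ to the sum of $\ell r^2$. Three consecutive points contribute at least
$$\ell\min_{u\ge0}\{u^2+2(\Delta-u)_+^2\}=\tfrac23\ell\Delta^2\ge\tfrac83b .$$
Any $n\ge2$ consecutive points split into pairs and at most one triple, so they contribute at least $b(n-\frac13)$.

For $x\in(0,1]$, the number of points of $x+\mathbb Z$ in $I'$ is $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$, and its average over $x$ is $\nu$. Integrating over $x$ gives both claims for $\nu\ge1$. The case $\nu<1$ is trivial. ∎

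### A.4 Additional Results for Theorems 4.8 and 4.9

In this subsection Assumptions 4.1, 4.2 and 4.4 hold. Define
$$D=\sum_{I\in\widehat\tau}\big(2|X(I)|+Q(I)\big).$$
By (1) and the optimality of $\widehat\tau$, every segmentation $\tau$ satisfies
$$F(\widehat\tau)\le F(\tau)+\sum_{I\in\tau}\big(2X(I)-Q(I)\big)+D.\tag{3}$$
Apply this to a minimizer of $L^\star$ and take expectations. Since $q\ge0$, we get $\mathbb ER(\widehat\tau)\le\mathbb ED$. Also $D\le8MT$ by Cauchy–Schwarz, because $\|\xi\|^2\le4MT$ and $\sum_{I\in\widehat\tau} B(I)\le MT$. Hence
$$\mathbb ER(\widehat\tau)\le\mathbb E[D\mathbf 1_{\mathcal E}]+8M.\tag{4}$$

Fix deterministic points $0=s_0<\dots<s_N=T$ whose *cells* $A_h=(s_{h-1},s_h]$ satisfy $B(A_h)\le\beta/25$. Let $p(I)$ be the number of the points $s_1,\dots,s_N$ in $I$.

**Lemma A.3 (estimated segments).** On $\mathcal E$:

(a) $B(I)\le2\beta(p(I)+1)$ for all $I\in\widehat\tau$.

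(b) Each cell contains at most one segment of $\widehat\tau$. In particular $|\widehat\tau|\le2N$.

(c) Each $I\in\widehat\tau$ can be assigned a point $s_h$ with $Q(I)\le2Z_{s_h}$, and no point is used more than three times.

*Proof.* (a) The cells cut $I$ into $n\le p(I)+1$ pieces $I_i$. Making these cuts cannot lower $L$, so $\sum_i|I_i|\|\bar\phi_{I_i}-\bar\phi_I\|^2\le n\beta$. The same sum with $\xi$ in place of $\phi$ is at most $\sum_iQ(I_i)\le n\beta/100$. By the triangle inequality, the sum with $\mu$ is at most $1.21n\beta$. Adding $\sum_iB(I_i)\le n\beta/25$ gives $B(I)\le2n\beta$.

(b) Let $t$ separate two estimated segments with empirical means $z^-$ and $z^+$. Let $n$ be the shorter of their lengths, and put $U=(t-n,t]$ and $V=(t,t+n]$. Deleting $t$ cannot lower $L$, so $n\|z^--z^+\|^2\ge\beta$.

By symmetry, suppose $V$ is the whole right segment. Transfer $U$ to that segment, keeping the two centres fixed. This changes the sum of squares by $n(\|\bar\phi_U-z^+\|^2-\|\bar\phi_U-z^-\|^2)$. The change is nonnegative by optimality, so $\|\bar\phi_U-\bar\phi_V\|\ge\|z^--z^+\|/2$. On $\mathcal E$ it follows that
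$$\sqrt n\,\|\bar\mu_U-\bar\mu_V\|\ge\big(\tfrac12-\tfrac2{10}\big)\sqrt\beta,\qquad B(U\cup V)\ge0.045\beta>\beta/25 .$$
Thus $U\cup V$ lies in no cell, and some $s_h$ satisfies $|s_h-t|<n$. In particular, two adjacent segments cannot lie in one cell. This proves (b).

(c) If $I$ contains some $s_h$, then $Q(I)\le Z_{s_h}$. Otherwise $I=(t,t+|I|]$ lies in a cell. Either $t=0$ or the argument for (b) applies, so an endpoint $s$ of that cell satisfies $|s-t|<|I|$. Then $I\subset(s-2|I|,s+2|I|]$ and $Q(I)\le2Z_s$. The multiplicity bound follows from (b). ∎

**Lemma A.4 (total noise).** For $0<\eta\le1$, let
$$V_\eta=\mathbf 1_{\mathcal E}\sum_{I\in\widehat\tau}\Big[\big(2|X(I)|-\eta\min\{B(I),\beta\}\big)_++\big(Q(I)-\eta\beta\big)_+\Big].$$
Then $\mathbb EV_\eta\lesssim N\sigma^2/\eta+\sigma\sum_h\sqrt{B(A_h)}$.

*Proof.* By Lemmas A.3(c) and A.1(c), the $Q$ terms contribute $\lesssim N\sigma^4\log T/(\eta\beta)\lesssim N\sigma^2/\eta$. We divide the $X$ terms into three kinds.

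*Segments with $p(I)=0$.* There is at most one per cell. By Lemma 4.6(a), they contribute $\lesssim\sigma\sum_h\sqrt{B(A_h)}$.

*Segments with $p(I)\ge1$ and $B(I)\le\beta$.* Choose $s_h\in I$ and put $r_0=\sigma^2/\eta^2$. The term for $I$ is at most
$$2W(s_h,r_0)+\sum_{i\ge0}\big(2W(s_h,2^{i+1}r_0)-\eta2^ir_0\big)_+ .$$
For fixed $h$, Lemma 4.6(b) bounds the expectation of this expression by a constant times
$$\sigma\sqrt{r_0}+\sum_{i\ge0}\frac{\sigma^4(2^ir_0)^2}{(\eta2^ir_0)^3}\lesssim\frac{\sigma^2}\eta .$$
Each of the $N$ points is used at most once.

*Segments with $p(I)\ge1$ and $B(I)>\beta$.* Let $2^i\le p(I)<2^{i+1}$. Then $I$ contains a point $s_h$ with $h$ divisible by $2^i$, and $B(I)\le2^{i+2}\beta$ by Lemma A.3(a). Its term is at most $(2W(s_h,2^{i+2}\beta)-\eta\beta)_+$. Distinct segments give distinct pairs $(i,h)$. Lemma A.2 with $a=\sigma\sqrt\beta$ and $\lambda=\eta\beta$ bounds the expected total by a constant times $N\sigma^2/\eta$. ∎

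### A.5 Proof of Theorem 4.8

**Part (a).** Since $0\le\widehat C(I)\le M|I|$, minimizers of $L$ and $L^\star$ have at most $MT/\beta$ changes. If $\beta>MT$, the remainder is zero. Otherwise both have at most $n=2MT/\beta$ segments.

Let $V=\max_{|\tau|\le n}\sum_{I\in\tau}\|S_I\|$. We have $\widehat C(I)=\sum_{t\in I}\|\phi_t\|^2-|I|\|\bar\phi_I\|^2$ and
$$|I|\,\big|\|\bar\phi_I\|^2-\|\bar\mu_I\|^2\big|\le2\sqrt M\,\|S_I\| .$$
So for $|\tau|\le n$, the difference $L(\tau)-L^\star(\tau)$ is within $2\sqrt M(V+\mathbb EV)$ of a quantity independent of $\tau$. Consequently $R(\widehat\tau)\le4\sqrt M(V+\mathbb EV)$.

An interval with $2^i\le|I|<2^{i+1}$ contains a multiple $s$ of $2^i$ and lies in $(s-2^{i+1},s+2^{i+1}]$. Disjoint intervals give distinct pairs $(i,s)$. Lemmas A.1(b) and A.2 therefore give $\mathbb EV\lesssim n\lambda+\sigma^2T/\lambda$ for every $\lambda>0$. Hence $\mathbb EV\lesssim\sigma\sqrt{nT}$, which proves the bound in expectation.

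For the tail, we have $V\le\sum_hV^{(h)}$, where $V^{(h)}$ is the same maximum for the $h$th residue class modulo $m+1$. Let that class have size $T_h$. The case $m=0$ of the last bound and McDiarmid's inequality give $\|V^{(h)}\|_{L^p}\lesssim\sqrt{MT_h}(\sqrt n+\sqrt p)$. Summing gives $\|V\|_{L^p}\lesssim\sigma\sqrt T(\sqrt n+\sqrt p)$. Apply Markov's inequality with $p=2\log T$.

**Part (b).** Cut each segment $I$ of a minimizer of $F$ greedily into maximal cells with $B\le\beta/25$. The union of two consecutive cells has $B>\beta/25$. By superadditivity, $I$ yields at most $1+50B(I)/\beta$ cells, so $N\le50\min F/\beta$.

On $\mathcal E$, Lemma A.3(b) gives $D\le4\eta\beta N+V_\eta$. Take $\eta=\sigma/\sqrt\beta$. Lemma A.4 and (4) give $\mathbb ER(\widehat\tau)\lesssim N\sigma\sqrt\beta$, as required. ∎

### A.6 Proof of Theorem 4.9

Use the $N\le K+1$ true blocks as cells, so that $B(A_h)=0$. Put $b=\beta-g\le\ell\Delta^2/4$ and
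$$e(I)=B(I)+\beta-b\,\nu(I).$$
The values $\nu(I)$ sum to $N$ over any segmentation. Applying (3) to the true segmentation gives
$$F(\widehat\tau)\le\beta N+D,\qquad\sum_{I\in\widehat\tau}e(I)\le gN+D.\tag{5}$$

**Step 1: lower bounds on $e(I)$.** Proposition 4.7 gives
$$e(I)\ge g+B(I)/2\ \text{ if }\nu(I)\le2,\qquad e(I)\ge2\beta/3\ \text{ if }\nu(I)\ge2.\tag{6}$$
Call $I$ *plain* if some true block $J$ satisfies $|I\cap J|>|J|/2$ and $|I\setminus J|\le|J|$. We claim that $e(I)<\beta/8$ forces $I$ to be plain.

In that case (6) gives $\nu(I)<2$, $B(I)<\beta/4$ and $b>7\beta/8$. Since $e(I)\ge\beta(1-\nu(I))$, we also have $\nu(I)>7/8$. Call a block *far* if its mean is at least $\Delta/2$ from $\bar\mu_I$. The number of points of $I$ in far blocks is at most
$$4B(I)/\Delta^2\le\ell B(I)/b<2\ell/7 .$$
So $I$ contains no whole far block. Of any two adjacent blocks at least one is far, so $I$ meets at most one block $J$ that is not far. Far blocks contribute less than $2/7$ to $\nu(I)$. Thus $J$ exists, $|I\cap J|/|J|>7/8-2/7>1/2$, and $|I\setminus J|<\ell$. This proves the claim.

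Combining the claim with (6), we obtain
$$u(I):=\min\{B(I),\beta\}+\beta\,\mathbf 1\{I\text{ is not plain}\}\le10\,e(I).\tag{7}$$

**Step 2: absorbing the noise.** Each block $J$ is associated with at most one plain segment $I\in\widehat\tau$. Let $J^+$ extend $J$ by $|J|$ points on each side. Then $Q(I)\le2(S^*_{J^+})^2/|J|$, and this bound has expectation $\lesssim\sigma^2$. Add these $N$ bounds to $V_\eta$ and call the result $V'_\eta$. By Lemma A.4,
$$D\le\eta\sum_{I\in\widehat\tau}u(I)+V'_\eta\ \text{ on }\mathcal E,\qquad\mathbb EV'_\eta\lesssim N\sigma^2/\eta.\tag{8}$$
For $\eta\le1/20$, inequalities (5), (7) and (8) give $D\le20\eta gN+2V'_\eta$ on $\mathcal E$. Choose $\eta=\sigma/(20\sqrt{\sigma^2+g})$ and apply (4). This proves the first bound.

**Step 3: the case $(K+1)g\le\beta/16$.** If $D\ge\beta/16$, then (5) and (7) give $\sum u(I)\le20D$.

If $D<\beta/16$, then $\sum e(I)<\beta/8$. So every estimated segment is plain and has $\nu(I)<2$. Since $b\ge15\beta/16$, inequality (5) and Proposition 4.7 give
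$$D\ge\sum_{I\in\widehat\tau}\big[B(I)-\beta(\nu(I)-1)\big]\ge\Big(1-\frac\beta{2b}\Big)\sum_{I\in\widehat\tau}B(I)\ge\frac13\sum_{I\in\widehat\tau}u(I).$$
In both cases, (8) with $\eta=1/40$ yields $D\le2V'_\eta$ on $\mathcal E$. The second bound follows from (4). ∎

### A.7 Proof of Theorem 4.10

Write $n=n_\star$ and $w=m+1$. Assumption 4.5 gives $n\ge4608w$.

**The sampling scheme.** Let $U_i,V_i$ be independent uniform variables on $[0,1]$. Let $\pi(t)$ be the index of the smallest of $U_t,\dots,U_{t+m}$. Given numbers $p_t\in[1/4,3/4]$, set
$$Y_t=y_1\ \text{ if }V_{\pi(t)}\le p_t,\qquad Y_t=y_0\ \text{ otherwise}.$$
This sequence is $m$-dependent, and it is strictly stationary wherever $p_t$ is constant. Its means satisfy $\|\mu_s-\mu_t\|=\rho|p_s-p_t|$. Conditioning on the $U_i$ gives
$$\mathbb E\langle\xi_s,\xi_t\rangle=\rho^2\Pr(\pi(s)=\pi(t))\,\big(\min\{p_s,p_t\}-p_sp_t\big).\tag{9}$$
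In particular $q(I)\le\sigma_0^2$.

We have $\pi(t)\ne\pi(t+1)$ exactly when the minimum of $U_t,\dots,U_{t+m+1}$ is at an end. This has probability $2/(m+2)$. Hence
$$\mathbb E\,\#\{\pi(t):t\in I\}\le1+2|I|/w.\tag{10}$$

#### Part (a): uncertain locations

Draw $\omega$ uniformly from $\{-1,1\}^K$. Put changes at $t_h=2hn+\omega_hw$ for $1\le h\le K$, and let $p_t$ alternate between $1/4$ and $3/4$ from block to block. The blocks have length at least $n$ and the jumps equal $\rho/2$, so Assumption 4.3 holds.

**Step 1: a lower bound for each segmentation.** Let
$$q_\infty=\tfrac3{16}\rho^2\sum_{|i|\le m}\Pr(\pi(0)=\pi(i))\le\sigma_0^2 .$$
By (9), every interval has $q(I)\le q_\infty$, and every true block has $q(J)\ge q_\infty(1-m/n)$. Put $\beta'=\beta-q_\infty\ge\beta/2$. Comparing any $\tau$ with the true segmentation in (1) gives
$$R(\tau)\ge\sum_{I\in\tau}\big[B(I)+\beta'(1-\nu(I))\big]-2K\sigma_0^2m/n .$$
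Since $n\rho^2/16\ge2\beta$, Proposition 4.7 applied to this model gives $B(I)\ge2\beta(\nu(I)-1)$. Therefore
$$R(\tau)\ge\frac12\sum_{I\in\tau}\big[B(I)+\beta(1-\nu(I))_+\big]-2K\sigma_0^2m/n.\tag{11}$$

**Step 2: reduction to testing.** Define the disjoint sets $O_h^\pm=\{t:|t-(2hn\pm w)|<w\}$. Guess $\omega_h=1$ exactly when $\tau$ has a change in $O_h^+$. If this guess is wrong, one of two things happens.

- The segmentation has no change in $O_h^{\omega_h}$. Then $(t_h-w,t_h+w]$ lies in one segment, and this interval has $B=\sigma_0^2/8$.
- It has changes in both sets. Then some segment lies inside $(2hn-2w,2hn+2w)$ and has $\nu\le1/2$.

Either event contributes at least $\sigma_0^2/16$ to the first term of (11). By superadditivity, the contributions add over $h$.

**Step 3: the testing error.** Flip $\omega_h$ while keeping all $U_i,V_i$ fixed. The data are unchanged if $V_{\pi(t)}\notin(1/4,3/4]$ for every $t\in(2hn-w,2hn+w]$. By (10) and Jensen's inequality, this has probability at least $2^{-5}$. So every guess of $\omega_h$ is wrong with probability at least $2^{-6}$. Averaging over $\omega$, every estimator satisfies
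$$\mathbb ER(\widetilde\tau)\ge K\sigma_0^2\big(2^{-10}-2m/n\big)\ge2^{-11}K\sigma_0^2 .$$

#### Part (b): tied groups

By part (a), we may assume $g\ge\sigma_0^2$.

**Step 1: the family.** Let $j$ be the least odd integer with $j\ge4\beta/g$. Then $5\le j\le6\beta/g\le K$. Put
$$G=\lfloor K/j\rfloor,\qquad a=\sqrt{\frac{\beta j}{(j+1)n}},\qquad\epsilon=\frac{\sigma_0}{12\sqrt{j\beta}}\le\frac1{12}.$$
Take $G$ consecutive groups, each made of $j$ blocks of length $n$. For $\omega\in[-1,1]^G$, give block $h$ of group $i$ the level
$$x=4(-1)^ia+(-1)^h(1+\epsilon\omega_i)a .$$
The remaining points, at least $n$ of them, form one block of level $4(-1)^{G+1}a$. Use the sampling scheme independently in each block, with $p=1/2+x/\rho$. This is allowed because $|x|\le6a\le\rho/4$. The bound $q(I)\le\sigma_0^2$ still holds.

There are $Gj\le K$ changes. Every jump is at least $\Delta'=2a(1-\epsilon)$, and
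$$\frac{n\Delta'^2}4\ge\beta-\frac\beta j-2\epsilon\beta\ge\beta-\frac g4-\frac{\sigma_0\sqrt g}{12}\ge\beta-\frac g2 .$$
If $n=\ell$, then $n\Delta^2/4=\beta-g$. Otherwise $n\le577\beta/\rho^2$, and so $n\Delta^2/4\le\beta/2$. In both cases $\Delta'\ge\Delta$, and Assumption 4.3 holds.

**Step 2: the population optimum.** Write $F_\omega$ for $F$ in this model. We claim that
$$\min F_\omega=(Gj+1)\beta-(j-1)\beta\sum_{i=1}^G\psi(\omega_i),\qquad\psi(z)=\big(1-(1+\epsilon z)^2\big)_+.\tag{12}$$

First, some minimizer cuts only at true changes. Indeed, with the segment centres held fixed, the sum of squares is affine in the position of a cut inside a block. The cut can therefore be moved, without increasing $F_\omega$, until it reaches the end of the block or merges with another cut. Each such move reduces the number of cuts inside blocks.

Second, such a minimizer cuts at the end of every group. The jump there is at least $5a$. If that cut were missing, isolating the two adjacent blocks would need at most three cuts and would save at least $25na^2/2>3\beta$.

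Finally, consider a segment made of $h\le j$ blocks of group $i$, and put $v=na^2(1+\epsilon\omega_i)^2$. Its value of $B$ is $vh$ for even $h$ and $v(h-1/h)$ for odd $h$. In both cases
$$B\ge(h-1)\,v\,(1+1/j)=(h-1)\,\beta\,(1+\epsilon\omega_i)^2,$$
with equality for $h=1$ and $h=j$. Each omitted cut saves $\beta$ in penalty. So it is optimal either to split the group completely or to merge it completely. This proves (12).

**Step 3: the information in one group.** Draw $\omega$ uniformly from $\{-1,1\}^G$. Flipping $\omega_i$ changes each Bernoulli parameter in group $i$ by $2a\epsilon/\rho$. For $p,p'\in[1/4,3/4]$, the Kullback–Leibler divergence between the Bernoulli laws is at most $\frac{16}3(p-p')^2$.

Given the $U$ variables, the group is a function of independent Bernoulli variables. By (10), their expected number is at most $3jn/w$. The divergence between the two laws of the group is therefore at most
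$$\frac{3jn}w\cdot\frac{16}3\cdot\frac{4a^2\epsilon^2}{\rho^2}\le\frac{64j\beta\epsilon^2}{\sigma_0^2}<\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\bar\omega=\mathbb E[\omega\mid Y_1,\dots,Y_T]$. The groups are independent, so $\mathbb E|\bar\omega_i|$ equals this total variation distance. Since $\mathbb E\bar\omega_i=0$, we get $\mathbb E(-\bar\omega_i)_+\le1/4$. Using $\psi(z)\le2\epsilon(-z)_+$, we obtain
$$\mathbb E\psi(\bar\omega_i)\le\epsilon/2,\qquad\mathbb E\psi(\omega_i)=\epsilon-\epsilon^2/2\ge3\epsilon/4 .$$

**Step 4: the loss of any estimator.** For fixed $\tau$, the function $F_\omega(\tau)$ is convex in $\omega$. Apply Jensen's inequality conditionally on the data and on any randomization. This gives
$$\mathbb EF_\omega(\widetilde\tau)\ge\mathbb EF_{\bar\omega}(\widetilde\tau)\ge\mathbb E\min F_{\bar\omega}.$$
By (12) and Step 3,
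$$\mathbb E\big[F_\omega(\widetilde\tau)-\min F_\omega\big]\ge\frac{G(j-1)\beta\epsilon}4\ge\frac{K\sigma_0\sqrt g}{300},$$
where we used $G(j-1)\ge2K/5$ and $j\le6\beta/g$.

It remains to pass from $F$ to $L^\star$. Let $\kappa=\sigma_0^2/\beta\le1/8$. Then $0\le\sum_{I\in\tau}q(I)\le\kappa F_\omega(\tau)$, and $\min F_\omega\le2K\beta$. By (1),
$$R(\tau)\ge(1-\kappa)F_\omega(\tau)-\min F_\omega\ge\tfrac12\big[F_\omega(\tau)-\min F_\omega\big]-2K\sigma_0^2 .$$
Hence $\mathcal R(K,\ell,\Delta)\ge K\sigma_0\sqrt g/600-2K\sigma_0^2$. This proves (b) when $\sqrt g\ge2400\sigma_0$. Part (a) proves it otherwise. ∎

### A.8 Proof of Corollary 4.11

Theorem 4.8(a) gives the upper bound.

For the lower bound, take $\ell=1$, $\Delta=\rho/20$ and $K=\lfloor T/(2n_\star)\rfloor-1\asymp T/\beta$. Then $g\sim\beta$. For large $T$, Theorem 4.10(b) shows that every estimator has worst-case expected remainder at least of order $T/\sqrt\beta$.

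Now suppose an estimator has $\Pr(R\le r)\ge1-1/T$ under every law. Whenever it reports more than $MT/\beta$ changes, replace its output by the segmentation with no change. This does not increase $L^\star$, and the modified estimator always has $R\le2MT$. Its expected remainder is thus at most $r+2M$. So $r$ is at least of order $T/\sqrt\beta\asymp T^{3/4}(\log T)^{-1/4}$. ∎
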